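# Linear pencils on symmetric tensor powers and quadratic programming problems with several quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A,B_1,\dots,B_m$ be bounded selfadjoint operators on a Hilbert space $\mathcal H$. If $m=1$ and $B_1$ is indefinite, it is known that $A$ is uniformly positive on the neutral vectors of $B_1$ exactly when the pencil $A+\lambda B_1$ contains a positive definite operator. We extend this equivalence to every $m$ by letting the pencil act on a symmetric tensor power of $\mathcal H$. The power needed in the worst case is determined up to an absolute constant: it is linear in $m$ and in the condition number, and it does not depend on $\dim\mathcal H$. As an application we obtain dimension-free error bounds for relaxations of quadratic programming problems with several quadratic constraints.

## 1. Introduction

Our starting point is a quadratic programming problem with $m$ equality quadratic constraints (QP$m$EQC).

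**Problem 1.** Given bounded selfadjoint operators $A,B_1,\dots,B_m$ on a Hilbert space $\mathcal H$, compute
$$\inf\ \langle Ax,x\rangle\quad\text{subject to}\quad \|x\|=1,\quad \langle B_ix,x\rangle=0\ \ (i=1,\dots,m),$$
and in particular decide whether this infimum is positive.

Write $B=(B_1,\dots,B_m)$ and $\lambda\cdot B=\sum_i\lambda_iB_i$, and let $Q(B)$ be the cone of common neutral vectors of the $B_i$. The infimum is positive when, for some $\alpha>0$,
$$\langle Ax,x\rangle\ge\alpha\|x\|^2\qquad\text{for all }x\in Q(B).\tag{1.1}$$
The method of Lagrange multipliers tries to certify (1.1) with a positive definite member of the pencil $P(\lambda)=A+\lambda\cdot B$.

For one indefinite constraint this always succeeds. Building on theorems of Finsler and of Krein and Šmul'jan, Gonzalez Zerbo, Maestripieri and Martínez Pería proved that (1.1) is then equivalent to the existence of such a $\lambda$. They also showed that these parameters form the interior of the interval where $P(\lambda)\ge0$ [11, Thm. 3.8].

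The same authors later obtained the semidefinite version for weakly indefinite pairs and for a special class of larger families, called strongly indefinite [12, Thms. 2.4 and 4.6]. For general families scalar multipliers do not suffice. For real matrices, the systems where they do suffice are studied in [13] and classified in [4]. The results of Agrachev [1] and Arutyunov [2] cover general families, but they provide multipliers for which $P(\lambda)$ has boundedly many negative squares, instead of a positive operator.

To recover a positive definite operator, we move the pencil to the $d$-th symmetric tensor power $\mathcal H_d$ of $\mathcal H$. Its parameter is now an $m$-tuple $\Lambda$ of bounded selfadjoint operators on $\mathcal H_{d-1}$, and $P_d(\Lambda)$ is the compression to $\mathcal H_d$ of
$$A\otimes I+B_1\otimes\Lambda_1+\dots+B_m\otimes\Lambda_m .$$
Since $\mathcal H_0=\mathbb C$, we have $P_1=P$. We study the sets
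$$I^d_\ge(A,B)=\{\Lambda: P_d(\Lambda)\ge0\},\qquad I^d_>(A,B)=\{\Lambda:P_d(\Lambda)\text{ is positive definite}\}.$$

In finite dimension, Quillen's theorem [16] shows that (1.1) implies $I^d_>(A,B)\neq\varnothing$ for large $d$. However, the effective bounds for theorems of this kind, and for their real counterparts, grow with the dimension [6, 10, 17]. The closest dimension-free results we know are the mean-field limits of [15], which give no rate in general, and the maximization of a sum of a few squared quadratic forms in [3].

Section 2 fixes the notation. The main result, Theorem 3.7, is proved in Section 3. Suppose that every nontrivial combination $\lambda\cdot B$ has more than $m/2$ negative squares; for $m=1$ this says that $B$ is indefinite. Then (1.1) holds for some $\alpha>0$ if and only if some $I^d_>(A,B)$ is nonempty, and that set is then the interior of $I^d_\ge(A,B)$. If $A\le aI$ and $\delta$ measures the indefiniteness of $B$, it suffices to take
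$$d>288\,m\,\frac{a-\alpha}{\alpha\delta}.$$
For $m=1$ the proof gives $d=1$, which is the theorem of [11].

The bound is optimal in all its parameters, apart from the constant. Whenever $m\ge3$ and $a-\alpha\ge\alpha\delta$, Proposition 3.8 gives operators with
$$I^d_>(A,B)=\varnothing\qquad\text{for all } d\le\lfloor m/3\rfloor\,\frac{a-\alpha}{\alpha\delta}.$$
Corollary 3.5 gives a criterion that needs no assumption on $B$.

Section 4 returns to Problem 1. We compare $P_d$ with the one-parameter pencil obtained by regularization, and we derive an $O(m/d)$ error bound for sum-of-squares relaxations in any number of real variables.

## 2. Preliminaries

Hilbert spaces are complex, except in Subsection 4.2, and inner products are linear in the first argument. An operator $T$ is positive definite if $T\ge\beta I$ for some $\beta>0$. For selfadjoint $T$, we write $T=T_+-T_-$ for the decomposition into positive and negative parts. The number of negative squares of $T$ is $\kappa(T)=\operatorname{rank}T_-$. The Euclidean norm of $\mathbb R^m$ is denoted by $|\cdot|$.

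Operator monotonicity of the square root gives
$$\|S^{1/2}-T^{1/2}\|\le\|S-T\|^{1/2}\qquad(S,T\ge0).\tag{2.1}$$

The space $\mathcal H_d$ is the closed span of the vectors $x^{\otimes d}$ in $\mathcal H^{\otimes d}$. It is contained in $\mathcal H\otimes\mathcal H_{d-1}$. The union of the spaces $\mathcal F_d$, over the finite-dimensional subspaces $\mathcal F\subseteq\mathcal H$, is dense in it.

For $T\in\mathcal L(\mathcal H_d)$ put
$$T[x]=\langle Tx^{\otimes d},x^{\otimes d}\rangle ,$$
and write $B[x]=(B_1[x],\dots,B_m[x])$. The function $T[\cdot]$ determines $T$. Indeed, $\langle Tx^{\otimes d},y^{\otimes d}\rangle$ is holomorphic in $x$ and antiholomorphic in $y$, so it is determined by its values for $x=y$.

For $S\in\mathcal L(\mathcal H)$ and $T\in\mathcal L(\mathcal H_{d-1})$, let $S\vee T$ be the compression of $S\otimes T$ to $\mathcal H_d$. Then $(S\vee T)[x]=S[x]\,T[x]$, and $S\vee T\ge0$ whenever $S,T\ge0$. In this notation $P_d(\Lambda)=A\vee I+\sum_iB_i\vee\Lambda_i$, and
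$$P_d(\Lambda)[x]=A[x]+\sum_{i=1}^mB_i[x]\,\Lambda_i[x]\qquad(\|x\|=1).\tag{2.2}$$

Suppose now that $\dim\mathcal H<\infty$. A *standard Gaussian vector* has independent coordinates of density $\pi^{-1}e^{-|\zeta|^2}$ in any orthonormal basis. For $w\in\mathcal H$ define a positive operator on $\mathcal H_d$ by
$$E_d(w)=\frac1{d!}\,\langle\,\cdot\,,w^{\otimes d}\rangle\, w^{\otimes d}.$$
We use two classical facts. The first is the resolution of the identity behind quantum de Finetti theorems such as [6].

**Proposition 2.1.** *Let $g$ be a standard Gaussian vector.*

*i) $\mathbb E\,E_d(g)=I$.*

*ii) If $\Pi_1,\dots,\Pi_L$ are orthogonal projections of rank at most $m$, then $\mathbb E\max_l\|\Pi_lg\|^2\le2\ln(2^mL)$.*

*Proof.* Item i) follows from $\mathbb E|\langle g,x\rangle|^{2d}=d!\,\|x\|^{2d}$. For ii), note that $\mathbb E\exp(\|\Pi_lg\|^2/2)\le2^m$. Bound the maximum of the exponentials by their sum and apply Jensen's inequality. ∎

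## 3. The range of positiveness of a pencil with several parameters

We first assume that each vector has its own multiplier in a fixed compact set, and we assemble these multipliers into a single tuple $\Lambda$.

Let $D\subseteq\mathbb R^m$ be nonempty, compact and convex. Let $\alpha\in\mathbb R$ and $\Delta\ge0$, and put $H(\lambda)=P(\lambda)-\alpha I$. The assumption is
$$\max_{\lambda\in D}H(\lambda)[x]\ge0\quad(x\in\mathcal H),\qquad \|H(\lambda)-H(\mu)\|\le\Delta\quad(\lambda,\mu\in D).\tag{3.1}$$
It implies
$$H(\lambda)\ge-\Delta I\qquad(\lambda\in D).\tag{3.2}$$
Let
$$D_0=\{\lambda\in D:\ \kappa(H(\lambda))\le m/2\}.$$
This set is compact, because $\kappa$ is lower semicontinuous. Finally, set
$$c_1=0,\qquad c_m=144\,m\quad(m\ge2).$$

The index bound in the first lemma is of the type found in [1, 2]. We need the additional information that the given vector is orthogonal to the negative spectral subspace.

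**Lemma 3.1.** *Assume (3.1) and $\dim\mathcal H=n<\infty$. There is a Borel map $\ell:\mathcal H\to D_0$ such that*
$$H(\ell(v))_-\,v=0\qquad\text{for all }v\in\mathcal H .$$

*Proof.* Fix $v$ and put $y(\lambda)=H(\lambda)_-v$, a continuous function of $\lambda$. Let $\pi_D$ be the nearest point projection onto $D$. By Brouwer's theorem, the map
$$\lambda\mapsto\pi_D\big(\lambda+B[y(\lambda)]\big)$$
has a fixed point $\lambda^*\in D$. With $y=y(\lambda^*)$, this means that $(\mu-\lambda^*)\cdot B[y]\le0$ for all $\mu\in D$. Hence
$$0\le\max_{\mu\in D}H(\mu)[y]=H(\lambda^*)[y]=-\langle H(\lambda^*)_-^3v,v\rangle ,$$
and so $H(\lambda^*)_-v=0$.

To control the index, consider
$$Z=\{(\lambda,v)\in\mathbb R^m\times\mathcal H:\ \kappa(H(\lambda))>m/2,\ H(\lambda)_-v=0\}.$$
This set is semialgebraic, since $T_-$ is characterized by $T_-\ge0$, $T+T_-\ge0$ and $T_-(T+T_-)=0$. Its nonempty fibres over $\mathbb R^m$ have real dimension at most $2n-m-1$. Therefore $\dim Z\le2n-1$, and the projection of $Z$ to $\mathcal H$ has empty interior (see [5] for semialgebraic dimension).

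For $v$ outside that projection we have $\lambda^*\in D_0$. By density and the compactness of $D_0$, the set $\{\lambda\in D_0:H(\lambda)_-v=0\}$ is nonempty for every $v$. This set-valued map has closed graph and takes values in a compact set, so the Kuratowski–Ryll-Nardzewski theorem provides a Borel selection. ∎

The negative subspaces of the operators $H(\lambda)$, $\lambda\in D_0$, may together span all of $\mathcal H$. The next lemma shows that their Gaussian size is nevertheless $O(m)$. The proof uses Dudley's chaining method [7].

**Lemma 3.2.** *Assume (3.1) and $\dim\mathcal H<\infty$. There is a continuous family of operators $K(\lambda)\ge0$, $\lambda\in D_0$, such that:*

*i) $H(\lambda)+K(\lambda)\ge0$ and $\ker K(\lambda)=\ker H(\lambda)_-$;*

*ii) for a standard Gaussian vector $g$, the variable $Y(g)=\max_{\lambda\in D_0}K(\lambda)[g]$ satisfies $\mathbb E\,Y(g)\le c_m\Delta/4$.*

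*Proof.* If $m=1$ or $\Delta=0$, then $H(\lambda)\ge0$ on $D_0$ and we take $K=0$. Otherwise we rescale so that $\Delta=1$. By (3.2) we may define
$$G(\lambda)=4\,(H(\lambda)+2I)^{-1}-2I,\qquad K(\lambda)=G(\lambda)_+ .$$
The function $t\mapsto-2t/(t+2)$ maps $[-1,\infty)$ into $[-2,2]$. It is at least $-t$ on $[-1,0)$ and is nonpositive on $[0,\infty)$. This proves i). It also gives $\|G(\lambda)\|\le2$ and $\operatorname{rank}K(\lambda)\le m/2$.

Let $\eta=\|H(\lambda)-H(\mu)\|$. The resolvent identity yields $\|G(\lambda)-G(\mu)\|\le4\eta$, and hence $\|G(\lambda)^2-G(\mu)^2\|\le16\eta$. Since $K=(G+|G|)/2$, inequality (2.1) gives
$$\|K(\lambda)-K(\mu)\|\le2\eta+2\sqrt\eta .\tag{3.3}$$

Measure distances in $D_0$ by $\|H(\lambda)-H(\mu)\|$. For $j\ge1$, let $S_j\subseteq D_0$ be a maximal set whose points are at mutual distance greater than $64^{-j}$. The operators $H(\lambda)$ form a set of diameter at most $1$ in an affine space of dimension at most $m$. Comparing volumes,
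$$\#S_j\le(1+2\cdot64^j)^m .$$

For $\lambda\in S_1$ put $T_{1,\lambda}=K(\lambda)$. For $j\ge2$ and $\lambda\in S_j$, choose $\lambda'\in S_{j-1}$ within distance $64^{1-j}$ of $\lambda$, and put $T_{j,\lambda}=K(\lambda)-K(\lambda')$. By (3.3) and $\|K\|\le2$,
$$\operatorname{rank}T_{j,\lambda}\le m,\qquad\|T_{j,\lambda}\|\le\tfrac94\,8^{1-j}\qquad(j\ge1).$$
Let $\Pi_{j,\lambda}$ be the orthogonal projection onto the range of $T_{j,\lambda}$.

For $\lambda\in S_J$, the operator $K(\lambda)$ is a telescoping sum with one term from each level $j\le J$. By (3.3), these operators approximate every $K(\mu)$ with $\mu\in D_0$. Thus
$$Y(g)\le\frac94\sum_{j\ge1}8^{1-j}\max_{\lambda\in S_j}\|\Pi_{j,\lambda}g\|^2 .$$
By Proposition 2.1, the $j$-th maximum has expectation at most
$$2m\ln(2+4\cdot64^j)\le2mj\ln258\le12\,mj .$$
Consequently $\mathbb E\,Y(g)\le27m\sum_{j\ge1}j\,8^{1-j}=27m\cdot\frac{64}{49}\le36m$. ∎

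The following identity produces the factor $1/d$. The idea of conditioning on a noisy Gaussian observation is borrowed from stochastic localization [8, 9].

**Lemma 3.3.** *Let $\dim\mathcal H<\infty$, and let $v\mapsto K_v$ be a bounded Borel family of selfadjoint operators with $K_vv=0$. If $w$ and $g$ are independent standard Gaussian vectors, then for every $d\ge1$*
$$\mathbb E\big(K_{w+g}\vee E_{d-1}(w)\big)=\frac1d\,\mathbb E\Big(\big(4K_{w+g}[g]-2\operatorname{tr}K_{w+g}\big)E_d(w)\Big).$$

*Proof.* The vectors $v=w+g$ and $u=(w-g)/2$ are independent, and
$$w=\tfrac12v+u,\qquad g=\tfrac12v-u .$$
Condition on $v$. Choose an orthonormal basis $(e_j)$ with $K_ve_j=\nu_je_j$, and write $u=\sum_j\zeta_je_j$. The $\zeta_j$ are independent, with density proportional to $e^{-2|\zeta|^2}$. Since
$$\partial\bar\partial\, e^{-2|\zeta|^2}=(4|\zeta|^2-2)\,e^{-2|\zeta|^2},$$
integration by parts gives $\mathbb E_u(\partial_j\bar\partial_jf)=\mathbb E_u\big((4|\zeta_j|^2-2)f\big)$ for every polynomial $f$ in $\zeta,\bar\zeta$.

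Fix $x\in\mathcal H$ and take $f=|\langle w,x\rangle|^{2d}$. Then
$$\partial_j\bar\partial_jf=d^2\,|\langle e_j,x\rangle|^2\,|\langle w,x\rangle|^{2d-2}.$$
Multiplying by $\nu_j$ and summing over $j$, we obtain
$$d^2\,K_v[x]\;\mathbb E_u|\langle w,x\rangle|^{2d-2}=\mathbb E_u\Big(\big(4K_v[u]-2\operatorname{tr}K_v\big)|\langle w,x\rangle|^{2d}\Big).$$
Because $K_vv=0$, we have $K_v[u]=K_v[g]$. Divide by $d\cdot d!$ and average over $v$. The two operators in the statement then have the same function $T[\cdot]$, so they coincide. ∎

**Proposition 3.4.** *Assume (3.1), with $\mathcal H$ of any dimension. For every $d\ge1$ there is $\Lambda$ such that*
$$P_d(\Lambda)\ge\Big(\alpha-\Delta\min\Big\{1,\frac{c_m}d\Big\}\Big)I .$$

*Proof.* The choice $\Lambda_i=\lambda_iI$ with $\lambda\in D$ gives $P_d(\Lambda)\ge(\alpha-\Delta)I$, by (3.2). It remains to reach the bound $\beta=\alpha-c_m\Delta/d$.

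First let $\dim\mathcal H<\infty$. Take $\ell$, $K$ and $Y$ from Lemmas 3.1 and 3.2, and put $K_v=K(\ell(v))$. Then $K_v\ge0$ and $K_vv=0$. With $w,g$ as in Lemma 3.3, define
$$\Lambda_i=\mathbb E\big(\ell_i(w+g)\,E_{d-1}(w)\big).\tag{3.4}$$
By Proposition 2.1, these are selfadjoint operators with $\|\Lambda_i\|\le\max_{\lambda\in D}|\lambda_i|$. Using Lemma 3.2 i) and then Lemma 3.3,
$$\begin{aligned}
P_d(\Lambda)-\alpha I&=\mathbb E\big(H(\ell(w+g))\vee E_{d-1}(w)\big)\\
&\ge-\mathbb E\big(K_{w+g}\vee E_{d-1}(w)\big)\\
&\ge-\frac4d\,\mathbb E\big(Y(g)\,E_d(w)\big).
\end{aligned}$$
Since $g$ and $w$ are independent, the last expectation equals $(\mathbb E\,Y(g))\,I$. Lemma 3.2 ii) now gives $P_d(\Lambda)\ge\beta I$.

In general, (3.1) is inherited by the compressions to each finite-dimensional subspace $\mathcal F$. Let $\Lambda^{\mathcal F}$ be the corresponding tuple (3.4), extended by zero from $\mathcal F_{d-1}$ to $\mathcal H_{d-1}$. These tuples form a bounded net, which has a cluster point $\Lambda$ in the weak operator topology.

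Let $\mathcal G$ be finite-dimensional and let $\psi\in\mathcal G_d$. For every $\mathcal F\supseteq\mathcal G$,
$$\langle P_d(\Lambda^{\mathcal F})\psi,\psi\rangle\ge\beta\|\psi\|^2 .$$
The left side is weakly continuous in the multipliers, because $\psi$ is a finite sum of elementary tensors. Hence the inequality holds for $\Lambda$, and by density it holds for all $\psi\in\mathcal H_d$. ∎

This already characterizes the existence of a positive definite member for an arbitrary family $B$.

**Corollary 3.5.** *For any bounded selfadjoint $A,B_1,\dots,B_m$, the following are equivalent:*

*i) $I^d_>(A,B)\neq\varnothing$ for some $d$;*

*ii) $I^d_>(A,B)\neq\varnothing$ for all sufficiently large $d$;*

*iii) there are $\alpha,\varepsilon>0$ such that $A[x]\ge\alpha$ whenever $\|x\|=1$ and $|B[x]|\le\varepsilon$.*

*Proof.* If $P_d(\Lambda)\ge\beta I$ with $\beta>0$, then (2.2) gives
$$A[x]\ge\beta-\sum_i\|\Lambda_i\|\,|B_i[x]|$$
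for unit vectors $x$. So i) implies iii).

Assume iii) and put $R=(\alpha+\|A\|)/\varepsilon$. Then $A[x]+R|B[x]|\ge\alpha$ for all unit vectors. Thus (3.1) holds, for some $\Delta$, with $D$ the Euclidean ball of radius $R$. Proposition 3.4 gives ii), and ii) trivially implies i). ∎

In finite dimension, compactness shows that iii) is equivalent to (1.1) holding for some $\alpha>0$. In infinite dimension this can fail, even if every nontrivial $\lambda\cdot B$ is indefinite.

Below, $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. They have trace zero, $\lambda\cdot\sigma$ has eigenvalues $\pm|\lambda|$, and $|\sigma[y]|=\|y\|^2$ for $y\in\mathbb C^2$.

**Example 1.** On $\mathbb C^2\oplus\ell^2$ let
$$B_l=\sigma_l\oplus0\quad(l=1,2,3),\qquad B_4=(-I)\oplus\operatorname{diag}(1/n).$$
Every nontrivial combination is indefinite. Also $Q(B)=\{0\}$, so $A=-I$ satisfies (1.1). However, $B[e_n]\to0$ along the basis of $\ell^2$, and so iii) fails.

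**Definition.** Let $\delta>0$. A linearly independent family $B$ is *$\delta$-indefinite* if, for every $\lambda\ne0$, there is a subspace of finite dimension greater than $m/2$ on which
$$(\lambda\cdot B)[x]\le-\delta\,\|\lambda\cdot B\|\,\|x\|^2 .$$

By compactness of the unit sphere of $\mathbb R^m$, such a $\delta$ exists exactly when $\kappa(\lambda\cdot B)>m/2$ for all $\lambda\neq0$. The next lemma is a multiplier rule in the spirit of [2], with an explicit bound on the multipliers.

**Lemma 3.6.** *Let $B$ be $\delta$-indefinite, let $A\le aI$, and let (1.1) hold with some $\alpha\in\mathbb R$. Then $a\ge\alpha$, and (3.1) holds with*
$$D=\Big\{\lambda:\ \|\lambda\cdot B\|\le\frac{a-\alpha}\delta\Big\},\qquad\Delta=\frac{2(a-\alpha)}\delta .$$

*Proof.* Fix a unit vector $x$ and $0<\varepsilon<\delta$. Take a finite $\varepsilon$-net of the unit sphere of the norm $\lambda\mapsto\|\lambda\cdot B\|$. Let $\mathcal F$ be spanned by $x$ and by the subspaces that the definition assigns to the points of the net. Then $\dim\mathcal F<\infty$. Moreover, for every $\lambda$ there is a subspace $\mathcal M_\lambda\subseteq\mathcal F$ of dimension greater than $m/2$ on which
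$$(\lambda\cdot B)[y]\le-(\delta-\varepsilon)\,\|\lambda\cdot B\|\,\|y\|^2 .$$

The unit vectors $y\in\mathcal F$ with $A[y]\le\alpha-\varepsilon$ form a compact set, and $B[y]\neq0$ on it by (1.1). Hence, for $R$ large,
$$A[y]+R\,|B[y]|\ge(\alpha-\varepsilon)\|y\|^2\qquad(y\in\mathcal F).$$
Apply Lemma 3.1 on $\mathcal F$, with the Euclidean ball of radius $R$ and with $\alpha-\varepsilon$ in place of $\alpha$. We obtain $\lambda$ such that the compression $T$ of $P(\lambda)-(\alpha-\varepsilon)I$ to $\mathcal F$ satisfies $T_-x=0$ and $\kappa(T)\le m/2$.

The first property gives $T[x]\ge0$. The second shows that $T$ is not negative definite on $\mathcal M_\lambda$. Therefore
$$P(\lambda)[x]\ge\alpha-\varepsilon,\qquad(\delta-\varepsilon)\,\|\lambda\cdot B\|\le a-\alpha+\varepsilon .$$
Let $\varepsilon\to0$ and take a limit point of these parameters. This gives $a\ge\alpha$ and a point $\lambda\in D$ with $P(\lambda)[x]\ge\alpha$. The value of $\Delta$ follows from the triangle inequality. ∎

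We can now prove the main result.

**Theorem 3.7.** *Let $A,B_1,\dots,B_m$ be bounded selfadjoint operators on $\mathcal H$. Suppose that $B$ is $\delta$-indefinite and that $A\le aI$.*

*i) If (1.1) holds with $\alpha\in\mathbb R$, then for every $d\ge1$ there is $\Lambda$ such that*
$$P_d(\Lambda)\ge\Big(\alpha-\frac{2(a-\alpha)}\delta\,\min\Big\{1,\frac{c_m}d\Big\}\Big)I .$$

*ii) $I^d_>(A,B)\ne\varnothing$ for some $d$ if and only if (1.1) holds with some $\alpha>0$. In that case $I^d_>(A,B)\ne\varnothing$ for every*
$$d>2c_m\,\frac{a-\alpha}{\alpha\delta}.$$

*iii) Whenever $I^d_>(A,B)$ is nonempty, it is the interior of $I^d_\ge(A,B)$ in the norm topology, and $I^d_\ge(A,B)$ is its closure.*

*Proof.* Item i) follows from Lemma 3.6 and Proposition 3.4. It yields the sufficiency and the bound in ii). Conversely, if $P_d(\Lambda)\ge\alpha I$ with $\alpha>0$, then (2.2) gives (1.1).

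For iii), observe that $I^d_>(A,B)$ is open and is contained in the closed set $I^d_\ge(A,B)$. Fix $\Lambda^0\in I^d_>(A,B)$. Since $P_d$ is affine,
$$t\Lambda^0+(1-t)\Lambda^1\in I^d_>(A,B)\qquad\text{for }\Lambda^1\in I^d_\ge(A,B),\ 0<t\le1 .$$
Letting $t\to0$ proves the assertion on the closure. If $\Lambda$ is an interior point of $I^d_\ge(A,B)$, the segment from $\Lambda^0$ to $\Lambda$ can be prolonged inside that set. So $\Lambda$ has the displayed form. ∎

Since $c_1=0$, the case $m=d=1$ is [11, Thm. 3.8]. For $m=2$ one may also take $d=1$, by applying [12, Thm. 2.4] to $A-\alpha I$. For every larger $m$, the loss in item i) cannot be reduced by more than a constant factor.

**Proposition 3.8.** *Let $m\ge3$, $0<\delta\le1$ and $\alpha<a$. There are operators on a finite-dimensional space such that $B$ is $\delta$-indefinite, $A\le aI$, (1.1) holds, and*
$$\min\sigma(P_d(\Lambda))\le\alpha-\frac{a-\alpha}\delta\,\min\Big\{1,\frac{\lfloor m/3\rfloor}d\Big\}$$
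*for every $d\ge1$ and every $\Lambda$.*

*Proof.* Put $s=\lfloor m/3\rfloor$ and $b=(a-\alpha)/\delta$. Let $e$ be a unit vector and set
$$\mathcal H=\mathbb Ce\oplus\bigoplus_{j=1}^s(\mathcal Y_j\oplus\mathcal Z_j),\qquad\mathcal Y_j=\mathbb C^2,\quad\mathcal Z_j=\mathbb C^2\otimes\mathbb C^m .$$
Let $A$ act as $\alpha$ on $e$, as $\alpha-b$ on each $\mathcal Y_j$, and as $a$ on each $\mathcal Z_j$. For $j\le s$ and $l\le3$, let $B_{j,l}$ act as $\sigma_l$ on $\mathcal Y_j$, as $\delta\,\sigma_l\otimes I$ on $\mathcal Z_j$, and as zero elsewhere.

For each of the remaining $m-3s$ constraints, adjoin a separate summand $\mathbb C^2\otimes\mathbb C^m$. Let that constraint act as $\sigma_3\otimes I$ there and as zero elsewhere, and let $A$ act there as $\alpha$.

For $\lambda\ne0$, the operator $\lambda\cdot B$ is nonzero and block diagonal. It has $-\delta\|\lambda\cdot B\|$ or $-\|\lambda\cdot B\|$ as an eigenvalue of multiplicity at least $m$. Hence $B$ is $\delta$-indefinite.

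Let $x\in Q(B)$ have components $y_j\in\mathcal Y_j$ and $z_j\in\mathcal Z_j$. Then
$$\|y_j\|^2=|\sigma[y_j]|=\delta\,\big|(\sigma\otimes I)[z_j]\big|\le\delta\|z_j\|^2 .$$
Therefore
$$A[x]-\alpha\|x\|^2=b\sum_j\big(\delta\|z_j\|^2-\|y_j\|^2\big)\ge0,$$
which is (1.1).

Now let $r=\min\{s,d\}$. Choose $\eta=(\eta_1,\dots,\eta_r)$ with each $\eta_j$ in the standard basis of $\mathcal Y_j$. Let $\psi_\eta\in\mathcal H_d$ be the normalized symmetrization of $\eta_1\otimes\dots\otimes\eta_r\otimes e^{\otimes(d-r)}$. Grouping its terms by their first factor,
$$\psi_\eta=\frac1{\sqrt d}\sum_{j=1}^r\eta_j\otimes\varphi_j+\sqrt{\frac{d-r}d}\;e\otimes\varphi_0 .$$
Here the $\varphi_j$ are unit vectors of $\mathcal H_{d-1}$, and for $j\ge1$ the vector $\varphi_j$ does not depend on $\eta_j$. It follows that
$$\langle(A\vee I)\psi_\eta,\psi_\eta\rangle=\alpha-\frac{br}d$$
and, for $j\le r$,
$$\langle(B_{j,l}\vee\Lambda_{j,l})\psi_\eta,\psi_\eta\rangle=\frac1d\,\sigma_l[\eta_j]\,\langle\Lambda_{j,l}\varphi_j,\varphi_j\rangle .$$
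The other constraints contribute zero. Since $\operatorname{tr}\sigma_l=0$, the last expression averages to zero over the two choices of $\eta_j$. Thus the average of $\langle P_d(\Lambda)\psi_\eta,\psi_\eta\rangle$ over all $\eta$ is $\alpha-br/d$, for every $\Lambda$. ∎

## 4. On the regularization and relaxation of a QP$m$EQC

Let $\alpha$ be the value of Problem 1, and put
$$\beta_d=\sup_\Lambda\ \min\sigma(P_d(\Lambda)).$$
The number $\beta_1$ is the Lagrangian dual bound. In finite dimension, each $\beta_d$ is the value of a semidefinite program.

If $B$ is $\delta$-indefinite and $A\le aI$, Lemma 3.6 shows that $\alpha$ is finite. By (2.2) and Theorem 3.7,
$$0\le\alpha-\beta_d\le\frac{288\,m\,(a-\alpha)}{\delta\,d}.\tag{4.1}$$

### 4.1. The pencil associated to the regularized problem

Regularization replaces Problem 1 by the computation of
$$\theta(\rho)=\inf_{\|x\|=1}\big(A[x]+\rho\,|B[x]|^2\big),\qquad\rho\ge0 .$$
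For $d\ge2$ this corresponds to the multipliers $\Lambda_i=\rho\,(B_i\vee I)$. They give the one-parameter pencil $A\vee I+\rho R_d$, where $R_d$ is the compression of $\sum_iB_i\otimes B_i\otimes I$ to $\mathcal H_d$.

This pencil also detects uniform positivity. The proof uses a product vector of maximal overlap, a device familiar from the geometric measure of entanglement [18].

**Proposition 4.1.** *Let $b=\|\sum_iB_i^2\|$. For $\rho\ge0$ and $d\ge2$,*
$$\theta(\rho)-\frac{\rho b}{d-1}\le\min\sigma(A\vee I+\rho R_d)\le\theta(\rho).$$
*Consequently, the conditions of Corollary 3.5 hold if and only if $A\vee I+\rho R_d$ is positive definite for some $d\ge2$ and $\rho\in\mathbb R$.*

*Proof.* The upper bound follows by testing on $x^{\otimes d}$. For the lower bound we may assume $\dim\mathcal H<\infty$, since compression neither decreases $\theta(\rho)$ nor increases $b$.

Let $\psi$ be an eigenvector for the least eigenvalue $\mu$. Let $v$ maximize $|\langle v^{\otimes d},\psi\rangle|$ over unit vectors, and rescale $\psi$ so that $\langle v^{\otimes d},\psi\rangle=1$. For $u\perp v$ and $t\in\mathbb C$,
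$$\big|\langle(v+tu)^{\otimes d},\psi\rangle\big|\le\big(1+|t|^2\|u\|^2\big)^{d/2}.$$
Comparing the terms of first and second order in $t$ gives
$$\langle u\otimes v^{\otimes(d-1)},\psi\rangle=0,\qquad\big|\langle u\otimes u\otimes v^{\otimes(d-2)},\psi\rangle\big|\le\frac{\|u\|^2}{d-1}.$$
Put $u_i=B_iv-B_i[v]v$. Then $u_i\perp v$ and $\sum_i\|u_i\|^2\le b$. Since $\psi$ is symmetric,
$$\begin{aligned}
\mu&=\langle(A\vee I+\rho R_d)v^{\otimes d},\psi\rangle\\
&=A[v]+\rho|B[v]|^2+\rho\sum_i\langle u_i\otimes u_i\otimes v^{\otimes(d-2)},\psi\rangle .
\end{aligned}$$
This proves the lower bound.

Under condition iii) of Corollary 3.5, $\theta(\rho)>0$ for large $\rho$, so the pencil is positive definite at that $\rho$ for large $d$. Conversely, a positive definite member of this pencil gives condition i). ∎

The rate (4.1) cannot be obtained from this smaller pencil. Take $m=1$ and $A=B_1=\sigma_3$, so that Problem 1 has value $0$. The eigenvalues of $A\vee I$ are $t=-1+2j/d$ for $0\le j\le d$, and $R_d$ acts on the corresponding eigenvectors as $(dt^2-1)/(d-1)$. When $d\ge4$ is a square, $t=-d^{-1/2}$ is one of these eigenvalues. The error is then at least $d^{-1/2}$ for every $\rho$.

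### 4.2. Real matrices

For real data, the argument of Section 3 gives a sum-of-squares certificate.

**Proposition 4.2.** *Let $A,B_1,\dots,B_m$ be real symmetric $n\times n$ matrices satisfying (3.1) for $x\in\mathbb R^n$. For every $d\ge1$ there are real forms $p_1,\dots,p_m$ of degree $2d-2$ such that*
$$\|x\|^{2d-2}A[x]+\sum_{i=1}^mp_i(x)B_i[x]-\Big(\alpha-\frac{144\,m\Delta}d\Big)\|x\|^{2d}$$
*is a sum of squares.*

*Proof.* Define $D_0$ by the condition $\kappa(H(\lambda))\le m$. The proof of Lemma 3.1 applies, since the fibres of $Z$ again have real codimension greater than $m$.

We may assume $\Delta>0$. Construct $K$ from the resolvent as in Lemma 3.2, for every $m\ge1$. The increments $T_{j,\lambda}$ now have rank at most $2m$. For a standard real Gaussian vector $g$ and a projection $\Pi$ of such rank, $\mathbb E\exp(\|\Pi g\|^2/4)\le2^m$. So the bound of Proposition 2.1 ii) doubles, and
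$$\Gamma:=\mathbb E\,Y(g)\le72\,m\Delta .$$

Let $w,g$ be independent standard real Gaussian vectors, and abbreviate $H=H(\ell(w+g))$ and $K=K(\ell(w+g))$. Since $(e^{-t^2})''=(4t^2-2)e^{-t^2}$, the integration by parts of Lemma 3.3 gives
$$2d(2d-1)\,\mathbb E\big(K[x]\langle w,x\rangle^{2d-2}\big)=\mathbb E\big((4K[g]-2\operatorname{tr}K)\langle w,x\rangle^{2d}\big).$$
Recall that $\mathbb E\langle w,x\rangle^{2r}=\gamma_r\|x\|^{2r}$, where $\gamma_0=1$ and $\gamma_r=(2r-1)\gamma_{r-1}$. Set
$$p_i(x)=\gamma_{d-1}^{-1}\,\mathbb E\big(\ell_i(w+g)\langle w,x\rangle^{2d-2}\big).$$
Then
$$\begin{aligned}
&\|x\|^{2d-2}A[x]+\sum_ip_i(x)B_i[x]-\Big(\alpha-\frac{2\Gamma}d\Big)\|x\|^{2d}\\
&\quad=\frac1{\gamma_{d-1}}\,\mathbb E\big((H+K)[x]\,\langle w,x\rangle^{2d-2}\big)+\frac1{2d\gamma_d}\,\mathbb E\big((4Y(g)-4K[g]+2\operatorname{tr}K)\,\langle w,x\rangle^{2d}\big).
\end{aligned}$$
Both integrands are sums of squares in $x$. The cone of sums of squares of degree $2d$ is closed and convex, so the right side belongs to it. Since $2\Gamma\le144\,m\Delta$, adding a nonnegative multiple of $\|x\|^{2d}$ completes the proof. ∎

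Lemma 3.6 holds over $\mathbb R$, with the same proof, if $\delta$-indefiniteness is defined using subspaces of dimension greater than $m$. Under that hypothesis, Lasserre's relaxation of order $d$ [14] for the real Problem 1 satisfies the error bound (4.1), whatever the number of variables.
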